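# On the universality of the Gaussian demand model in single-entry gas networks with small independent customers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bookable capacities of gas networks are commonly computed under a Gaussian demand model. We justify this model for passive stationary networks with one entry and arbitrary topology. The customers are assumed to be independent, with otherwise arbitrary bounded loads. Each of them has booked at most a fraction $\delta$ of what the network could deliver to his exit, and all bookings together exceed the capacity by at most a bounded factor. Then, with high probability, replacing the demand by its mean changes the normalized squared pressures by $O(\delta^{1/2})$, and this exponent is optimal. Replacing it by a suitably coupled Gaussian vector with the same mean and covariance changes them by only $O(\delta^{2/3})$. Both bounds hold up to powers of logarithms of the problem data, simultaneously at all nodes and for all additional exit nominations. Hence, up to such pressure margins and a small shift of the probability level, the bookable capacity is determined by the first one or two moments of the demand.

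**KEYWORDS** Stationary gas networks; booked capacities; probabilistic/robust constraints; concentration inequality; invariance principle

**MATHEMATICS SUBJECT CLASSIFICATION** 90B15; 90C15; 60F17

## 1. Introduction

Customers of a gas network rarely use their booked capacity in full. The operator may therefore offer the unused part again, provided that the pressure limits are respected with high probability, whatever the new customers nominate. Heitsch [1] formulated this task as an optimization problem with a joint probabilistic/robust constraint, building on [2,3]. For a tree with one entry he reduced the constraint to a finite system, proved differentiability of the probability function, and computed capacities under Gaussian and truncated Gaussian demand. We refer to [4] for a model including the entry side and to [5] for the practical background.

Two questions precede any such computation. How much pressure must be held in reserve because the demand is random? And does the resulting capacity depend on the Gaussian hypothesis? For constraints that are affine in the random vector, the first question is answered by exponential inequalities [6]. The second is addressed by high-dimensional central limit theorems for rectangles and convex sets, see [7,8] for recent results. In a meshed network, however, the pressures are only given implicitly, the feasible loads need not form a convex set, and feasibility is required for a continuum of nominations. Fluctuations in such networks are often treated by linearizing the flow equations [9,10]. Applying the central limit theorem exit by exit is no general remedy, since an exit may have a single customer who is either on or off.

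The present paper answers both questions for passive single-entry networks of any topology, when the customers are independent and individually small. We normalize the largest admissible loss of squared pressure to one. Suppose that each customer withdraws gas at one exit, that his booking alone would cause a loss of at most $\delta^2$, and that all bookings together would cause a loss of at most $M^2$. We prove the following, up to powers of a logarithm involving the numbers of pipes and customers, the spread of the roughness coefficients and the probability tolerance.

* The demand may be replaced by its mean at the price of a pressure margin of order $\delta^{1/2}M^{1/2}$. The exponent of $\delta$ cannot be improved.
* The demand may be replaced by the Gaussian vector with the same mean and covariance at the price of a margin of order $\delta^{2/3}M^{1/3}$.

The second statement is our main result. For small $\delta$ its error lies below the scale $\delta^{1/2}$ of the safety margin. It applies even if there is only one customer per exit, so that no component of the demand is close to Gaussian. The flow equations are not linearized, and flows may vanish or change direction. To our knowledge, no estimate of either kind was available uniformly in the topology.

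The proofs rest on a norm for load vectors that controls the change of pressures in every operating state. It is a discrete relative of the trace conditions for the $p$-Laplacian studied by Jaye, Maz'ya and Verbitsky [11], with $p=3/2$. We handle it by Caccioppoli estimates and exponential test functions, which are classical in elliptic theory. We also use a change of density in the spirit of Lewis [12], the symmetrization argument of Rudelson [13], a dyadic scheme inspired by [14], and the martingale coupling of Eldan, Mikulincer and Zhai [15].

Section 2 presents the capacity problem, and Section 3 proves the deterministic stability estimate. The approximations by the mean value and by a Gaussian distribution follow in Sections 4 and 5. Section 6 draws the consequences for bookable capacities and examines the assumptions by examples. Throughout, $C$ denotes absolute constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

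## 2. The problem of maximizing bookable capacities

### 2.1. Stationary flows in a meshed network

Let $G=(\mathcal V^+,\mathcal E)$ be a connected graph without loops, where parallel pipes are allowed. The node set $\mathcal V^+=\{0\}\cup\mathcal V$ consists of the entry $0$ and the exits. Inner nodes are treated as exits without load. Pipes at the entry are directed away from it, and the others are directed arbitrarily. Each pipe has a roughness coefficient $\phi_e>0$.

For $f\in\mathbb R^{\mathcal V^+}$ and $e=(k,l)$ put $\Delta_ef:=f_l-f_k$ and $\bar f_e:=(f_k+f_l)/2$. Then
$$\Delta_e(fw)=\bar f_e\,\Delta_ew+\bar w_e\,\Delta_ef .$$
A flow $q\in\mathbb R^{\mathcal E}$ *serves* the load $z\in\mathbb R^{\mathcal V}$ if its net inflow at every exit $k$ equals $z_k$. Equivalently,
$$\sum_{e}q_e\,\Delta_ef=\sum_{k\in\mathcal V}z_k(f_k-f_0)\qquad\forall f\in\mathbb R^{\mathcal V^+}.\tag{1}$$
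We abbreviate $\langle z,f\rangle:=\sum_{k\in\mathcal V}z_kf_k$ and $z(\mathcal V):=\sum_{k\in\mathcal V}z_k$.

For every $z\in\mathbb R^{\mathcal V}$ there are a unique flow $q(z)$ serving $z$ and a unique vector $h(z)$ with
$$h_0(z)=0,\qquad \Delta_eh(z)=\phi_e\,q_e(z)\,|q_e(z)|\quad(e\in\mathcal E).\tag{2}$$
Indeed, (2) is the optimality condition for minimizing $\frac13\sum_e\phi_e|q_e|^3$ over the flows serving $z$. The number $h_k(z)$ is the loss of squared pressure between the entry and node $k$. We put
$$H(z):=\max_{k\in\mathcal V^+}h_k(z).$$

We will use the following *minimum principle*. If a flow $a$ serves a nonnegative load, $v_0=0$, and $a_e$ has the same sign as $\Delta_ev$ for all $e$, then $v\ge0$. To see this, apply (1) to $f=\min\{v,0\}$. The right-hand side is nonpositive, while each term on the left is positive unless $\Delta_ef=0$. Hence $f=0$. Applied to $q(z')-q(z)$, the principle yields the known monotonicity (cf. [16])
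$$z\le z'\quad\Longrightarrow\quad h(z)\le h(z').\tag{3}$$

### 2.2. The probabilistic/robust constraint with a margin

Let $0\le p_k^{\min}\le p_k^{\max}$ be the pressure limits. Eliminating the entry pressure as in [1,2], we see that a load $z$ is technically feasible if and only if
$$g(z):=\min_{k\ne l}\big\{(p_k^{\max})^2+h_k(z)-(p_l^{\min})^2-h_l(z)\big\}\ge0 .$$
We choose the unit of pressure such that $\max_l\{(p_0^{\max})^2-(p_l^{\min})^2\}=1$. Then
$$g(z)\ge0\ \Longrightarrow\ H(z)\le1,\qquad\quad |g(z)-g(z')|\le2\,|h(z)-h(z')|_\infty .\tag{4}$$

For a random load $\zeta$, a capacity extension $x\ge0$ and a margin $\tau\in\mathbb R$ define
$$\varphi_\zeta(x,\tau):=\mathbb P\big(g(\zeta+y)\ge\tau\quad\forall y\in[0,x]\big).$$
Given a preference vector $c$ and a set $\mathcal X\subseteq\mathbb R_+^{\mathcal V}$ of admissible extensions, let
$$\operatorname{cap}_\zeta(p,\tau):=\sup\{c^Tx\mid x\in\mathcal X,\ \varphi_\zeta(x,\tau)\ge p\},$$
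with $\sup\emptyset=-\infty$. If $\xi\ge0$ is the demand of the former customers, then $\operatorname{cap}_\xi(p,0)$ is the optimal value of the capacity problem [1, (9)], now posed on an arbitrary network.

## 3. The stability of pressures under load perturbations

Let $\kappa:=\sum_{e\ni0}\phi_e^{-1/2}$. Let $R$ be the smallest number such that every node is joined to the entry by a path with $\sum\phi_e\le R$. Such a path starts with a pipe at the entry, so $\kappa\sqrt R\ge1$. Put
$$\Lambda:=\ln\big(12\,\kappa\sqrt R\big).$$
This quantity satisfies
$$2<\Lambda\le\ln\Big(12\,|\mathcal E|^{3/2}\sqrt{\max\phi_e/\min\phi_e}\Big).$$

**Definition 3.1:** A *weight* is a vector $w\in(0,\infty)^{\mathcal V^+}$. For a weight $w$, a flow $\theta$ and a load $\nu$ of arbitrary sign, define
$$D(w):=2\kappa w_0+\sum_e\frac{|\Delta_ew|^{3/2}}{(\phi_e\bar w_e)^{1/2}},\qquad \|\theta\|:=\sup_w\bigg(\frac{\sum_e\phi_e|\theta_e|^3\bar w_e}{D(w)}\bigg)^{1/3},$$
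$$\|\nu\|_*:=\min\{\|\theta\|\mid\theta\text{ serves }\nu\}.$$

The supremum is finite by item (a) below. Thus $\|\cdot\|$ is a norm, which is nondecreasing in each $|\theta_e|$, and $\|\cdot\|_*$ is a norm as well.

**Lemma 3.2:** *For every weight $w$, every flow $\theta$ and every load $z\ge0$ we have*

(a) $\max_kw_k\le3\sqrt R\,D(w)$;

(b) $\sum_e|\theta_e||\Delta_ew|\le\|\theta\|D(w)$;

(c) $z(\mathcal V)\le\sqrt2\,\kappa\|z\|_*$, $\quad w_0z(\mathcal V)\le\|z\|_*D(w)$, $\quad\langle z,w\rangle\le2\|z\|_*D(w)$;

(d) $\|z\|_*\le\|q(z)\|\le\sqrt{H(z)}$.

**Proof:** Hölder's inequality gives
$$\sum_e|\theta_e||\Delta_ew|\le\Big(\sum_e\phi_e|\theta_e|^3\bar w_e\Big)^{1/3}D(w)^{2/3}.\tag{5}$$
Let $W:=\max_kw_k$. If $w_0\ge W/2$, then $D(w)\ge\kappa W\ge W/\sqrt R$. Otherwise, take a path with $\sum\phi_e\le R$ from the entry to a node of weight $W$, and apply (5) to its indicator vector. This yields $W/2\le(RW)^{1/3}D(w)^{2/3}$. In both cases (a) follows. Item (b) is immediate from (5).

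For (c), let $\theta$ serve $z$ with $\|\theta\|=\|z\|_*$. Consider the weights with $w=1$ on $\mathcal V$ and $w_0\downarrow0$, for which $D(w)\to\sqrt2\,\kappa$. Then (1) and (b) give the first inequality. The second follows from $2\kappa w_0\le D(w)$. The third follows from $\langle z,w\rangle=\sum_e\theta_e\Delta_ew+w_0z(\mathcal V)$.

For (d), write $q$, $h$, $H$ for $q(z)$, $h(z)$, $H(z)$. We have $0\le h\le H$ by (3), and hence $z(\mathcal V)=\sum_{e\ni0}q_e\le\kappa\sqrt H$. Inserting $f=(H-h)w\ge0$ into (1), we obtain
$$\sum_eq_e\big((H-\bar h_e)\Delta_ew-\bar w_e\Delta_eh\big)\ge-\kappa H^{3/2}w_0 .$$
Together with (2), this gives
$$\sum_e\phi_e|q_e|^3\bar w_e\le H\sum_e|q_e||\Delta_ew|+\kappa H^{3/2}w_0 .$$
By Young's inequality,
$$H|q_e||\Delta_ew|\le\tfrac13\phi_e|q_e|^3\bar w_e+\tfrac23H^{3/2}\frac{|\Delta_ew|^{3/2}}{(\phi_e\bar w_e)^{1/2}} .$$
Therefore $\sum_e\phi_e|q_e|^3\bar w_e\le H^{3/2}D(w)$. ■

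The next lemma converts bounds in these norms into bounds at every node.

**Lemma 3.3:** *Let the flow $a$ serve $\nu$, let $t\in\mathbb R_+^{\mathcal E}$ and $\beta\in\{0,1\}$. Suppose that $v_0=0$ and*
$$a_e\Delta_ev\ge0,\qquad|\Delta_ev|\le\phi_e|a_e|\,(t_e+\beta|a_e|)\qquad(e\in\mathcal E).$$
*Then $|v|_\infty\le4\Lambda\|\nu\|_*\big(\|t\|+\beta\|\nu\|_*\big)$.*

**Proof:** Put $B:=\|\nu\|_*(\|t\|+\beta\|\nu\|_*)$. Take any $\lambda>0$ with $\lambda B\le1/4$, and let $w:=\exp(\lambda v)$. Then $w_0=1$ and $a_e\Delta_ew\ge0$. If $\theta$ serves $\nu$ with minimal norm, then (1) and Lemma 3.2(b) show that
$$\sum_e|a_e||\Delta_ew|=\sum_e\theta_e\Delta_ew\le\|\nu\|_*D(w).$$
Convexity of the exponential function implies $|\Delta_ew|\le\lambda|\Delta_ev|\,\bar w_e$. Using the Cauchy–Schwarz inequality and Lemma 3.2(b) again, we find
$$D(w)-2\kappa\le\sqrt\lambda\sum_e|\Delta_ew|\,|a_e|^{1/2}(t_e+\beta|a_e|)^{1/2}\le\sqrt{\lambda B}\,D(w)\le\tfrac12D(w).$$
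Hence $D(w)\le4\kappa$, and Lemma 3.2(a) gives $\lambda\max_kv_k\le\Lambda$. By the choice of $\lambda$, we conclude that $\max_kv_k\le4\Lambda B$. The same argument applies to $-v$ and $-a$. ■

**Theorem 3.4:** *For every load $z\ge0$ and every $\nu\in\mathbb R^{\mathcal V}$,*
$$|h(z+\nu)-h(z)|_\infty\le4\Lambda\|\nu\|_*\big(2\sqrt{H(z)}+\|\nu\|_*\big).$$

**Proof:** The flow $a:=q(z+\nu)-q(z)$ serves $\nu$. By (2), the vector $v:=h(z+\nu)-h(z)$ satisfies $a_e\Delta_ev\ge0$ and $|\Delta_ev|\le\phi_e|a_e|(2|q_e(z)|+|a_e|)$. Apply Lemma 3.3 with $t_e=2|q_e(z)|$ and $\beta=1$, and use Lemma 3.2(d). ■

The norm of $\nu$ does not depend on the operating state $z$. This will allow us to treat all nominations of the new customers at once.

**Definition 3.5:** A load $z'\in\mathbb R^{\mathcal V}$ is *$\varepsilon$-close* to a load $z\ge0$ if
$$|h(z'+y)-h(z+y)|_\infty\le\varepsilon\big(2\sqrt{H(z+y)}+\varepsilon\big)\qquad\forall y\ge0 .$$

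By Theorem 3.4, a sufficient condition for $\varepsilon$-closeness is
$$4\Lambda\|z'-z\|_*\le\varepsilon.\tag{6}$$

## 4. Approximation by the mean value

To verify (6), we may use any flow serving $z'-z$, whether it is physical or not. We assign a flow to each customer in such a way that independent fluctuations cancel on the pipes.

**Lemma 4.1:** *Let $z^1,\dots,z^N\ge0$ satisfy $\|z^s\|_*\le\delta$ and $\|\sum_sz^s\|_*\le M$, where $\delta,M>0$. Put $\sigma:=\sqrt{\delta M}$, and let $\rho\in(0,\infty)^{\mathcal E}$ satisfy $\|\rho\|\le\sigma$. Then there are flows $\theta^s$ serving $z^s$ and vectors $U^s$ with $U_0^s=0$ such that, with $t_e:=\big(\rho_e^2+\sum_s(\theta_e^s)^2\big)^{1/2}$,*
$$\Delta_eU^s=\phi_et_e\theta_e^s,\qquad\|t\|\le5\Lambda\sigma,\qquad0\le U^s\le20\Lambda^2\delta\sigma .$$

**Proof:** Minimize the smooth coercive function $\frac13\sum_e\phi_et_e^3$ over all families of flows $\theta^s$ serving $z^s$. The Lagrange multipliers $U^s$ satisfy the first assertion, and they are nonnegative by the minimum principle.

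Put $T:=\|t\|>0$. Lemma 3.3 with $\beta=0$, applied to $U^s$ and to $\sum_sU^s$, yields at every node $k$
$$U_k^s\le4\Lambda T\delta,\qquad\sum_sU_k^s\le4\Lambda TM,\qquad\text{hence}\quad\sum_s(U_k^s)^2\le(4\Lambda T\sigma)^2 .\tag{7}$$
In particular, $|\sum_s\theta_e^s\bar U_e^s|\le4\Lambda T\sigma\,t_e$.

Let $w$ be a weight. Apply (1) to $\theta^s$ and $f=U^sw$, and sum over $s$. By (7) and Lemma 3.2(b),(c),
$$\begin{aligned}\sum_e\phi_et_e(t_e^2-\rho_e^2)\bar w_e&=\sum_s\langle z^s,U^sw\rangle-\sum_e\Big(\sum_s\theta_e^s\bar U_e^s\Big)\Delta_ew\\&\le\big(8\Lambda T\sigma^2+4\Lambda T^2\sigma\big)D(w).\end{aligned}$$
Hölder's inequality gives $\sum_e\phi_et_e\rho_e^2\bar w_e\le T\sigma^2D(w)$. Adding the two estimates, taking the supremum over $w$ and dividing by $T$, we arrive at
$$T^2\le4\Lambda\sigma T+(8\Lambda+1)\sigma^2 .$$
Thus $T\le(4\Lambda+2)\sigma\le5\Lambda\sigma$. The bound on $U^s$ now follows from (7). ■

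In the following theorem a customer may withdraw gas at several exits, with any dependence between them. Moreover, only the mean of the total demand is restricted.

**Theorem 4.2:** *Let $\xi=\xi^1+\dots+\xi^N$ be a sum of independent random loads $\xi^s\ge0$ with $H(\xi^s)\le\delta^2$ almost surely. Suppose that $\mu:=\mathbb E\xi$ satisfies $H(\mu)\le M^2$, where $\delta,M>0$. Let $\eta\in(0,1)$ and $r:=2+\ln(|\mathcal E|/\eta)$. Then, with probability at least $1-\eta$, the mean $\mu$ is $\varepsilon_1$-close to $\xi$, where*
$$\varepsilon_1:=C\Lambda^2\big(\sqrt{r\delta M}+\Lambda r\delta\big).$$

**Proof:** By Lemma 3.2(d) we have $\|\xi^s\|_*\le\delta$ and $\|\mu\|_*\le M$. Let $\chi_1,\dots,\chi_N$ be independent symmetric signs, independent of the loads. The symmetrization inequality gives
$$A:=\big(\mathbb E\|\xi-\mu\|_*^r\big)^{1/r}\le2\Big(\mathbb E\Big\|\sum_s\chi_s\xi^s\Big\|_*^r\Big)^{1/r}.$$
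Fix a realization of the loads with $\xi\ne0$. Apply Lemma 4.1 to them, with $\|\xi\|_*$ in place of $M$ and any sufficiently small $\rho$. The flow $\sum_s\chi_s\theta^s$ serves $\sum_s\chi_s\xi^s$, so that
$$\Big\|\sum_s\chi_s\xi^s\Big\|_*\le5\Lambda\sqrt{\delta\|\xi\|_*}\;\max_e\frac{|\sum_s\chi_s\theta_e^s|}{t_e}.$$
By Khintchine's inequality, each quotient has $r$th moment at most $r^{r/2}$ with respect to the signs. The $r$th moment of the maximum is thus at most $|\mathcal E|\,r^{r/2}\le(3\sqrt r)^r$. Integrating over the loads, we obtain
$$A\le30\Lambda\sqrt{r\delta\,(M+A)},\qquad\text{hence}\qquad A\le C\Lambda\big(\sqrt{r\delta M}+\Lambda r\delta\big).$$
Markov's inequality gives $\mathbb P(\|\xi-\mu\|_*>3A)\le3^{-r}\le\eta$, and the claim follows from (6). ■

## 5. Approximation by a Gaussian distribution

From now on, customer $s\in\{1,\dots,N\}$ is located at a single exit $j(s)$ and has booked the amount $b_s>0$. We write $z^s:=b_s\mathbf 1_{j(s)}$, where $\mathbf 1_j$ denotes the $j$th unit vector. We fix $\eta\in(0,1)$ and put
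$$\ell:=\Lambda+\ln\big(N|\mathcal E|/\eta\big).$$
For a matrix $F$ whose rows are indexed by $\mathcal E$, let $[F]\in\mathbb R^{\mathcal E}$ be the vector of the Euclidean norms of its rows.

### 5.1. A multiscale representation of the customers

Lemma 4.1 routes every customer all the way from the entry. We will instead spread his load, in several steps, over more and more of the other customers. The following lemma provides one such step.

**Lemma 5.1:** *Let $J$ be a nonempty set of customers and $L:=\sum_{s\in J}z^s$. Suppose that $\|z^s\|_*\le\delta$ for $s\in J$, that $\|L\|_*\le M$, and that $\delta\le m\le M\le N\delta$. Then there are a matrix $\Theta$ with columns $\theta^s\in\mathbb R^{\mathcal E}$, $s\in J$, and a matrix $P\in\mathbb R^{J\times J}$ such that*

(a) *$\theta^s$ serves $z^s-\sum_{s'}P_{s's}z^{s'}$;*

(b) *$0\le P_{s's}\le C\ell^2\delta/m$ and $\sum_{s'}b_{s'}P_{s's}\le b_s$;*

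(c) *$\|[\Theta]\|\le C\ell\,(M/m)^{1/3}\sqrt{\delta m}$.*

**Proof:** We form an auxiliary network by adding, for every exit $j$ with $L_j>0$, a pipe $e_j=(0,j)$ of roughness $(m/L_j)^2$. The symbols $\kappa',R',\Lambda',D',\|\cdot\|'$ refer to this network. By Lemma 3.2(c), $\kappa'=\kappa+L(\mathcal V)/m\le3N\kappa$. Since $R'\le R$, it follows that $\Lambda'\le2\ell$. Moreover,
$$D'(w)=D(w)+\frac1m\sum_jL_jd_j,\qquad d_j:=2w_0+\frac{|w_j-w_0|^{3/2}}{\bar w_{e_j}^{1/2}} .$$
We claim that
$$\bar w_{e_j}\le d_j\le4w_0+2w_j .\tag{8}$$
The upper bound follows from $|w_j-w_0|\le2\bar w_{e_j}$. The lower bound follows from Young's inequality, which gives
$$\bar w_{e_j}\le w_0+\tfrac12|w_j-w_0|\le w_0+\tfrac16\bar w_{e_j}+\tfrac13|w_j-w_0|^{3/2}\,\bar w_{e_j}^{-1/2}.$$

The upper bound in (8) and Lemma 3.2(c) imply $D\le D'\le9(M/m)D$. Consequently $\|z^s\|_*'\le\delta$, and every vector $t$ on the pipes of the auxiliary network satisfies
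$$\big\|t|_{\mathcal E}\big\|\le(9M/m)^{1/3}\|t\|'.\tag{9}$$
Let $\pi$ be the flow that equals $L_j$ on $e_j$ and vanishes on $\mathcal E$. It serves $L$, and the lower bound in (8) gives
$$\sum_j\phi_{e_j}L_j^3\bar w_{e_j}=m^2\sum_jL_j\bar w_{e_j}\le m^3D'(w).$$
Hence $\|L\|_*'\le\|\pi\|'\le m$.

We now apply Lemma 4.1 in the auxiliary network, with $m$ in place of $M$ and $\sigma=\sqrt{\delta m}$. We choose $\rho_{e_j}:=\sigma L_j/(2m)$, and we take $\rho$ so small on $\mathcal E$ that $\|\rho\|'\le\sigma$. Denote the resulting flows by $\hat\theta^s$. Since $t\ge\rho$, they satisfy
$$0\le\hat\theta^s_{e_j}=\frac{U_j^s}{\phi_{e_j}t_{e_j}}\le40\Lambda'^2\,\frac\delta m\,L_j .$$
As $U^s\ge0$, the flow $\hat\theta^s$ is nonnegative on all pipes at the entry. Its total outflow from the entry is $b_s$, so $\sum_j\hat\theta^s_{e_j}\le b_s$.

Put $\theta^s:=\hat\theta^s|_{\mathcal E}$ and $P_{s's}:=\hat\theta^s_{e_j}/L_j$, where $j=j(s')$. The $j$th component of $\sum_{s'}P_{s's}z^{s'}$ equals $\hat\theta^s_{e_j}$. This proves (a) and (b). Item (c) follows from (9) and $\|t\|'\le5\Lambda'\sigma$. ■

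**Proposition 5.2:** *Suppose that $\|z^s\|_*\le\delta$ for all $s$ and that $\|\sum_{s\in J}z^s\|_*\le M$ for all sets $J$ of customers, where $\delta\le M$. Then there are a matrix $F$ and vectors $\alpha^1,\dots,\alpha^N$ such that*
$$|\alpha^s|\le1,\qquad F\alpha^s\text{ serves }z^s,\qquad\|[F]\|\le C\ell^3\delta^{2/3}M^{1/3}.$$

**Proof:** By the triangle inequality we may assume that $M\le N\delta$. We first treat a class $J$ of customers whose bookings differ by a factor of at most two.

Let $n\ge1$ be the smallest integer with $2^n\delta\ge M$. For $1\le i<n$, let $\Theta_i$ and $P_i$ be given by Lemma 5.1 with $m=2^i\delta$. Let the columns of $\Theta_n$ be the flows from Lemma 4.1 in the original network, and put $P_n:=0$. Then items (a) and (b) of Lemma 5.1 hold for all $i\le n$. Since $M/\delta\le2^n$, we also have
$$\|[\Theta_i]\|\le C\ell\,2^{i/6}\delta^{2/3}M^{1/3}\qquad(1\le i\le n).\tag{10}$$

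For $s\in J$, let $u^{s,1}\in\mathbb R^J$ be the $s$th unit vector, and define $u^{s,i+1}:=P_iu^{s,i}$. By Lemma 5.1(b), these vectors are nonnegative and satisfy $\sum_{s'}b_{s'}u_{s'}^{s,i}\le b_s$. Hence the entries of each of them add up to at most $2$. Using Lemma 5.1(b) again, we see that the entries of $u^{s,i+1}$ are at most $C\ell^22^{-i}$. Therefore, with an absolute constant $C_0$,
$$|u^{s,i}|\le C_0\,\ell\,2^{-i/2}\qquad(1\le i\le n).$$
The flow $\Theta_iu^{s,i}$ serves $\sum_{s'}(u_{s'}^{s,i}-u_{s'}^{s,i+1})z^{s'}$. Since $u^{s,n+1}=0$, the sum $\sum_{i\le n}\Theta_iu^{s,i}$ serves $z^s$.

Put $\omega_i:=3C_0\ell\,2^{-i/3}$ and define, in block form,
$$F_J:=(\omega_1\Theta_1,\dots,\omega_n\Theta_n),\qquad\alpha^s:=\big(u^{s,i}/\omega_i\big)_{i\le n}.$$
Then $F_J\alpha^s$ serves $z^s$, and $|\alpha^s|^2\le\frac19\sum_{i\ge1}2^{-i/3}\le1$. By (10),
$$\|[F_J]\|\le\sum_i\omega_i\|[\Theta_i]\|\le C\ell^2\delta^{2/3}M^{1/3}.$$

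We turn to the set of all customers. Lemma 3.2(c) gives $b_s\le\sqrt2\,\kappa\delta$. Hence the customers with $b_s>\delta/(N\sqrt R)$ split into at most $C\ell$ classes of the kind just treated. Each remaining customer is served along a path with $\sum\phi_e\le R$. By Lemma 3.2(a), this flow has norm at most $3^{1/3}b_s\sqrt R\le2\delta/N$. These path flows are the columns of a matrix $F_0$ with $\|[F_0]\|\le2\delta$, and the corresponding $\alpha^s$ are unit vectors.

Finally, place $F_0$ and the matrices $F_J$ side by side, and fill up the vectors $\alpha^s$ with zeros. The bound on $\|[F]\|$ follows from the triangle inequality. ■

### 5.2. An auxiliary coupling

We use the martingale coupling of [15]. The error is estimated there in the quadratic Wasserstein distance, whereas we need a bound in each fixed direction. We therefore give a complete proof, based on the following standard facts. Here $|\cdot|_{\rm op}$ is the spectral norm.

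**(F1)** A centred random variable $Y$ of finite variance has the law of $B_T$, where $B$ is a Brownian motion and $T$ is a stopping time with $\mathbb ET=\mathbb EY^2$ [17, Chapter VI, §5].

**(F2)** Let $Z_s$ be independent centred symmetric $N\times N$ matrices with $|Z_s|_{\rm op}\le1$ and $|\sum_s\mathbb EZ_s^2|_{\rm op}\le v$. Then $\mathbb P(|\sum_sZ_s|_{\rm op}\ge u)\le2N\exp\big(-u^2/(2v+2u/3)\big)$ for $u>0$ [18, Theorem 1.4].

**(F3)** A continuous martingale $X$ with $X_0=0$ satisfies $\|X_t\|_{L^r}\le C\sqrt r\,\|\langle X\rangle_t^{1/2}\|_{L^r}$ for $r\ge2$ [19].

**(F4)** Positive semidefinite matrices satisfy $|A^{1/2}-B^{1/2}|_{\rm op}\le|A-B|_{\rm op}^{1/2}$ [20, Theorem X.1.1].

**Lemma 5.3:** *Let $Y_1,\dots,Y_N$ be independent centred random variables with values in $[-1,1]$. Let $\alpha^s$ be vectors with $|\alpha^s|\le1$, and put $Y:=\sum_sY_s\alpha^s$. Then $Y$ can be coupled with a vector $\Gamma\sim\mathcal N(0,\operatorname{Cov}Y)$ such that*
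$$\mathbb P\big(|f^T(Y-\Gamma)|>Cr^2|f|\big)\le2\exp(-r)$$
*for every vector $f$ and every $r\ge2+\ln N$.*

**Proof:** Embedding the span of the $\alpha^s$ isometrically, we may assume that $\alpha^s\in\mathbb R^N$.

*1) Construction.* By (F1), we may write $Y_s=B^s_{T_s}$ with independent pairs $(B^s,T_s)$. The stopped motion $B^s_{t\wedge T_s}$ is a conditional expectation of $Y_s$, so it stays in $[-1,1]$. Stopping the martingale $\exp(t/2)\cos B_t^s$ gives $\mathbb E\exp(T_s/2)\le1/\cos1\le2$. Hence
$$c_s(t):=\mathbb P(T_s\ge t)\le2\exp(-t/2).\tag{11}$$
Let $A_t$ be the matrix with columns $\mathbb 1_{\{T_s\ge t\}}\alpha^s$, and put $Q_t:=A_tA_t^T$ and $\hat Q_t:=\mathbb EQ_t$. For each of the finitely many values of $A_t$, fix a polar decomposition $A_t=Q_t^{1/2}O_t$ with $O_t$ orthogonal. With $B=(B^1,\dots,B^N)$, the process $W:=\int O_t\,dB_t$ is a Brownian motion by Lévy's theorem. We have $Y=\int_0^\infty Q_t^{1/2}dW_t$, and we define
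$$\Gamma:=\int_0^\infty\hat Q_t^{1/2}\,dW_t .$$
This vector is centred Gaussian with covariance $\sum_s\mathbb ET_s\,\alpha^s(\alpha^s)^T=\operatorname{Cov}Y$.

*2) Comparison of the integrands.* We show that, for every $t$,
$$\big(\mathbb E\,|Q_t^{1/2}-\hat Q_t^{1/2}|_{\rm op}^r\big)^{1/r}\le Cr.\tag{12}$$
We suppress $t$ in the notation. The eigenvalues of $S:=(\hat Q+I)^{1/2}$ lie in $[1,\sqrt{N+1}]$. Put
$$K_s:=\int_0^\infty\exp(-uS)\,\alpha^s(\alpha^s)^T\exp(-uS)\,du,\qquad Z:=\sum_s\big(\mathbb 1_{\{T_s\ge t\}}-c_s\big)K_s .$$
Then $|K_s|_{\rm op}\le1/2$ and $SK_s+K_sS=\alpha^s(\alpha^s)^T$. It follows that $(S+Z)^2=Q+I+Z^2$.

By (F4), the positive semidefinite square root of this matrix is within $1+|Z|_{\rm op}$ of $Q^{1/2}$. It is also within $2|Z|_{\rm op}$ of $S+Z$, because all eigenvalues of $S+Z$ are at least $-|Z|_{\rm op}$. Since $|S-\hat Q^{1/2}|_{\rm op}\le1$, we obtain
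$$|Q^{1/2}-\hat Q^{1/2}|_{\rm op}\le2+4|Z|_{\rm op}.\tag{13}$$

Let $x$ be a unit vector and $u_0:=(N+1)^{-1/2}$. By the Cauchy–Schwarz inequality,
$$|K_sx|^2\le\int_0^\infty\frac{\exp(-2u)}{u+u_0}\,du\;\int_0^\infty(u+u_0)\big((\alpha^s)^T\exp(-uS)x\big)^2du .$$
The first integral is at most $1+\ln(1+1/u_0)\le Cr$. Multiplying the second by $c_s$ and summing over $s$ gives
$$x^T(S^2-I)\Big(\tfrac14S^{-2}+\tfrac{u_0}2S^{-1}\Big)x\le\tfrac34 .$$
Thus $|\sum_sc_sK_s^2|_{\rm op}\le Cr$, and (F2) applies to $Z$ with $v=Cr$. It yields $\mathbb P(|Z|_{\rm op}\ge C(r+u))\le\exp(-u)$ for $u\ge0$. Together with (13), this proves (12).

*3) Conclusion.* Let $|f|=1$ and $t_*:=2(r+\ln(16N))\le Cr$. We split the integral
$$f^T(Y-\Gamma)=\int_0^\infty f^T\big(Q_t^{1/2}-\hat Q_t^{1/2}\big)\,dW_t$$
at $t_*$. By (F3), Minkowski's inequality and (12), the first part has $L^r$-norm at most $C\sqrt r\,\sqrt{t_*r^2}\le Cr^2$. By (11), the second part has second moment at most
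$$4\int_{t_*}^\infty\operatorname{tr}\hat Q_t\,dt\le16N\exp(-t_*/2)=\exp(-r).$$
Markov's inequality, applied to each part, completes the proof. ■

### 5.3. The invariance principle

We can now prove the main result. The Gaussian vector in it is not truncated. This causes no difficulty, as $h$ and $g$ are defined for loads of any sign.

**Theorem 5.4:** *Let $\xi=\sum_{s=1}^NX_s\mathbf 1_{j(s)}$ with independent random variables $X_s\in[0,b_s]$. Suppose that the bookings $z^s=b_s\mathbf 1_{j(s)}$ satisfy*
$$H(z^s)\le\delta^2\quad(s=1,\dots,N),\qquad H\Big(\sum_sz^s\Big)\le M^2,$$
*where $0<\delta\le M$. Let $\eta\in(0,1)$ and $\ell=\Lambda+\ln(N|\mathcal E|/\eta)$. Then $\xi$ can be coupled with $\gamma\sim\mathcal N(\mathbb E\xi,\operatorname{Cov}\xi)$ such that, with probability at least $1-\eta$,*
$$|h(\gamma+y)-h(\xi+y)|_\infty\le\varepsilon_2\big(2\sqrt{H(\xi+y)}+\varepsilon_2\big)\qquad\forall y\ge0,$$
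*where*
$$\varepsilon_2:=C\,\ell^6\,\delta^{2/3}M^{1/3}.$$

**Proof:** By (3) and Lemma 3.2(d), Proposition 5.2 applies and provides $F$ and $\alpha^s$. Put $Y_s:=(X_s-\mathbb EX_s)/b_s$, and let $Y$ and $\Gamma$ be as in Lemma 5.3. The flow $FY$ serves $\sum_sY_sz^s=\xi-\mathbb E\xi$. Define $\gamma$ by requiring that $F\Gamma$ serve $\gamma-\mathbb E\xi$.

The vectors $\xi$ and $\gamma$ are the images of $Y$ and $\Gamma$ under the same affine map. Hence $\gamma$ is Gaussian with the mean and covariance of $\xi$.

Apply Lemma 5.3 to every row of $F$, with $r=2+\ln(2N|\mathcal E|/\eta)\le2\ell$. With probability at least $1-\eta$, we then have $|(F(Y-\Gamma))_e|\le C\ell^2[F]_e$ on all pipes. Since $F(Y-\Gamma)$ serves $\xi-\gamma$, this implies
$$\|\xi-\gamma\|_*\le C\ell^2\|[F]\|\le C\ell^5\delta^{2/3}M^{1/3}.$$
The claim follows from (6). ■

## 6. Consequences for bookable capacities

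Closeness holds for all $y\ge0$ on a single event. It therefore carries over to the probabilistic/robust constraint, although the worst-case nominations are unknown.

**Corollary 6.1:** *Let either $(\zeta,\varepsilon)=(\mu,\varepsilon_1)$ under the assumptions of Theorem 4.2, or $(\zeta,\varepsilon)=(\gamma,\varepsilon_2)$ under those of Theorem 5.4. If $\varepsilon\le1/2$, then*
$$\varphi_\zeta(x,9\varepsilon)-\eta\le\varphi_\xi(x,0)\le\varphi_\zeta(x,-9\varepsilon)+\eta\qquad\forall x\ge0.\tag{14}$$
*Consequently, for $\eta<p\le1-\eta$,*
$$\operatorname{cap}_\zeta(p+\eta,\,9\varepsilon)\le\operatorname{cap}_\xi(p,0)\le\operatorname{cap}_\zeta(p-\eta,\,-9\varepsilon).\tag{15}$$

**Proof:** Consider the event on which $\zeta$ is $\varepsilon$-close to $\xi$. Let $y\ge0$ and $u:=\sqrt{H(\xi+y)}$. If $g(\xi+y)\ge0$, then $u\le1$ by (4). If $g(\zeta+y)\ge0$, then $u^2\le1+\varepsilon(2u+\varepsilon)$, and hence $u\le2$. In either case (4) gives
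$$|g(\xi+y)-g(\zeta+y)|\le2\varepsilon(4+\varepsilon)\le9\varepsilon .$$
Thus $g(\zeta+y)\ge9\varepsilon$ implies $g(\xi+y)\ge0$, which in turn implies $g(\zeta+y)\ge-9\varepsilon$. This proves (14), and (15) follows by comparing the feasible sets. ■

For $\zeta=\mu$, the outer problems in (15) are deterministic and do not depend on $p$. On a tree their pressure constraints are convex quadratic in $x$, by [1, (13)]. For $\zeta=\gamma$, every feasible point of the left-hand problem is safe for all independent customer loads with the given bookings, means and variances.

**Remark 6.2:** Suppose that the customers in Theorem 5.4 are independent only conditionally on common factors, such as the temperature. We may then apply (14) conditionally and integrate, since $\varepsilon_2$ does not depend on the distributions. Thus (14) and (15) hold with the corresponding mixture of Gaussian distributions. The load of additional large customers can be counted among the common factors. It is kept unchanged in both models and is absorbed into $y$ in the proof.

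**Remark 6.3:** The estimates also cover uncertain roughness as considered in [3]. If $\phi_e/K\le\phi_e'\le\phi_e$ for all $e$, then passing from $\phi$ to $\phi'$ does not increase $\|\cdot\|_*$, and it increases $\Lambda$ by at most $\frac12\ln K$. Hence the conclusions of Theorems 4.2 and 5.4 hold on the same events simultaneously for all such $\phi'$, once $\varepsilon_1$ and $\varepsilon_2$ are multiplied by $1+\ln K$.

We close with three examples, which concern the exponents, the factor $\Lambda$ and the restriction to one entry.

**Example 6.4:** Take a single pipe with $\phi=1$ and $N$ customers, each withdrawing $0$ or $\delta=2/N$ with equal probability. Then $\mu=1$, and we may take $M=2$. As $N\to\infty$, the quotient $(h_1(\xi)-h_1(\mu))/\sqrt{2\delta}$ converges in law to $\mathcal N(0,1)$. So the exponent $1/2$ in Theorem 4.2 is optimal.

Moreover, $\xi$ takes values in $\delta\mathbb Z$, while $\gamma$ has distance at least $\delta/4$ from this lattice with probability tending to $1/2$. Hence the exponent $2/3$ in Theorem 5.4 cannot be replaced by one larger than $1$.

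**Example 6.5:** Take a path $0,1,\dots,K$ with $\phi_{(j-1,j)}=4^j$, and put $\delta:=K^{-1/4}$. At node $j$, a customer independently withdraws $\delta2^{-j-1}$ with probability $\delta$, and nothing otherwise. Each customer alone causes a loss of at most $\delta^2$. The mean flow in the $j$th pipe is at most $\delta^22^{-j}$, so $H(\mu)\le1$.

On the other hand, $H(\xi)$ is at least $\delta^2/4$ times the number of active customers, and this number concentrates around $\delta^{-3}$. Hence $H(\xi)\to\infty$ in probability as $K\to\infty$. Thus $\Lambda$ cannot be replaced by a power of $\ln|\mathcal E|$ in Theorem 4.2.

**Example 6.6:** Take a path of $2K$ pipes with $\phi_e=1$. Let $y$ be the load served by the flow $1,-1,1,-1,\dots$, so that gas is injected at some nodes other than $0$. A single customer at the far end withdraws $0$ or $1/K$ with equal probability. Here we may take $\delta^2=M^2=2/K$, and $\Lambda=O(\ln K)$.

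An additional load $b\in[-1,1]$ at the far end produces there the loss $K\big((1+b)^2-(1-b)^2\big)=4Kb$. Hence $h_{2K}(\xi+y)$ equals $0$ or $4$, while $H(\xi+y)$ stays bounded. The mean value model predicts the loss $2$, and the Gaussian model predicts the limit law $\mathcal N(2,4)$. Both theorems therefore fail if arbitrary injections are admitted.

## Conclusion

In a passive stationary network with one entry, small independent customers affect the pressures essentially through the first two moments of their demand. This holds for every topology and uniformly over the nominations of new customers. It bounds the safety margin required by the probabilistic/robust capacity problem, and it justifies the Gaussian demand model on a finer scale. The statements are non-asymptotic, but we have not optimized the constants and logarithmic powers, and we do not propose them as numerical design margins. It remains open whether the exponent $2/3$ of the Gaussian approximation can be raised towards $1$.
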